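\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{\it Theorem}
\newtheorem{corollary}{\it Corollary}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mN}{\mathcal{N}}

\begin{document}

\title{One Server at a Time: A Short Analysis of Information Freshness Under the Exponential Pull Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Age-of-Information (AoI) measures how old a piece of data is when it is used. In the Pull model, a user queries $n$ servers, waits for a preselected number $k$ of responses, and keeps the freshest. For identical servers with stationary Poisson updates and exponential response times, all independent, Li et al.\ determined the expected AoI and the best $k$. We give a shorter, self-contained proof. Adding one variable to a sample produces an order statistic by clipping that variable to an interval, and the variable falls inside the interval with a probability known by symmetry. One integral then yields both the waiting time and the age of the freshest response, without finding the distribution of any order statistic or spacing. The best $k$ follows from one sign comparison. The same two steps prove the corresponding results for an exponential utility of the AoI.
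\end{abstract}

\section{Introduction}\label{sec:intro}
Stock quotes, fares, and sensor readings are often held by several servers that refresh their copies at different moments. A user who queries all of them has to decide how long to listen. The fastest server may hold an old copy, but the copies already received grow older while the user waits for another.

Sang, Li, and Ji \cite{sang17} formalized this tradeoff as the \emph{Pull model}, with freshness measured by the \emph{Age-of-Information (AoI)} \cite{kaul12}. Li et al.\ \cite{li19} gave an extended treatment. They assume identical servers, Poisson updates, and exponential response times, all independent. Their main result gives the expected AoI after a fixed number $k$ of responses and the value of $k$ that minimizes it \cite[Theorems 1 and 2]{li19}. The proof quotes the distribution of the spacings of an exponential sample, treats the freshest response separately, and locates the optimum through cases and subcases.

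In this paper, we compare samples of consecutive \emph{sizes} instead of following the responses in time. \emph{The $j$-th smallest of $m$ numbers is the last number clipped to an interval determined by the others. For an i.i.d.\ continuous sample, the last number lies inside that interval with probability $1/m$.} Beyond this, we need only that an exponential tail is proportional to its density.

Under the assumptions above, our contributions are the following.
\begin{itemize}
\item We obtain both terms of the expected AoI from a single one-variable integral, quoting no result on order statistics.
\item We find the optimal $k$ without case distinctions, and show that the truncation at $n$ in the formula of \cite{li19} is never active.
\item We prove the results for the exponential utility \cite[Theorems 3 and 4]{li19} by putting a weight in the same integral. The independence of the spacings, used in \cite{li19}, is not needed.
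\end{itemize}
The formulas themselves are those of \cite{sang17,li19}. We do not revisit the learning algorithms of \cite{li19} or its variant with uniform response times.

Section~\ref{sec:related} compares our argument with earlier ones, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:aoi} contains the entire proof of the main result. Section~\ref{sec:utility} treats the utility, Section~\ref{sec:num} gives examples, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
The only proofs of the main result that we know are those in \cite{sang17,li19}, which are essentially the same. They rest on the theorem of Sukhatme and R\'enyi \cite{sukhatme37,renyi53} that the spacings of an i.i.d.\ exponential sample are independent and exponential. Related work on replicated storage also takes the moments of order statistics from the literature \cite{zhong18}.

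There are several known ways to supply this ingredient. One changes variables in the joint density of the ordered sample (see \cite{abn08}). Another identifies the joint law of the residual times at the random instant of the first response, and then uses induction. Vellaisamy and Zeleke \cite{vz16} start from the density of one order statistic and compute its Laplace transform. Joshi's moment recurrences \cite{joshi78,abn08} come from integrating that density by parts; our Eq.~\eqref{eq:key} is, as a statement, their first-moment case. Each of these routes first determines a distribution attached to the ordered sample. Ours omits that step and uses only the law of a single unordered variable and symmetry.

The device that allows this comes from the random assignment problem. Linusson and W\"astlund showed that setting an exponential cost to zero lowers the expected optimum by the probability that this cost is used, divided by its rate \cite[Theorem 2.10]{lw00}, \cite[Lemma 5.1]{lw03}. We adapt their calculation to an order statistic, for which the corresponding probability is simply $1/m$, and we carry it out in full.

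For the optimization, we keep the successive differences and ratios used in \cite{li19}. What we remove there is the case analysis.

\section{System Model}\label{sec:model}
We use the model and notation of \cite{li19}. The servers are indexed by $\mN=\{1,\dots,n\}$. Each is updated according to its own stationary Poisson process of rate $\lambda>0$. At time $s$ the user sends a request to every server, and server $i$ answers after an exponential time $R_i$ of rate $\nu>0$. All updating processes and response times are independent.

Let $\Delta_i(s)$ be the time since the last update of server $i$ before $s$. It exceeds $t$ exactly when that server has no update in $[s-t,s]$, which has probability $e^{-\lambda t}$. The ages $\Delta_i(s)$ are therefore i.i.d.\ exponential with rate $\lambda$, and they are independent of the response times.

In the \emph{$(n,k)$ replication scheme}, the user fixes $k\in\mN$ in advance and keeps the freshest of the first $k$ responses. Each response carries the copy held at time $s$. Write $R_{(k)}$ for the $k$-th smallest response time and $\mK$ for the set of the first $k$ servers to respond. When the user stops, its AoI is
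\begin{equation}\label{eq:aoi}
\Delta(k)=R_{(k)}+\min_{i\in\mK}\Delta_i(s).
\end{equation}
The main result answers two questions.

\noindent\emph{(Q1): What is $\bE[\Delta(k)]$?}

\noindent\emph{(Q2): Which $k\in\mN$ makes it smallest?}

\section{AoI Minimization}\label{sec:aoi}
We answer (Q1) in Section~\ref{sec:mean} and (Q2) in Section~\ref{sec:opt}. The assumptions of Section~\ref{sec:model} hold throughout.

\subsection{Expected AoI}\label{sec:mean}
Both terms in Eq.~\eqref{eq:aoi} are order statistics of exponential samples, so one calculation will cover them.

\begin{theorem}\label{thm:mean}
Let $\mathbf{H}(m)=\sum_{l=1}^m 1/l$, with $\mathbf{H}(0)=0$. For every $k\in\mN$,
\begin{equation}\label{eq:mean}
\bE[\Delta(k)]=\frac{\mathbf{H}(n)-\mathbf{H}(n-k)}{\nu}+\frac{1}{k\lambda}.
\end{equation}
\end{theorem}

\begin{proof}
Let $X_1,X_2,\dots$ be i.i.d.\ exponential with rate $\theta$. Let $X_{j:m}$ be the $j$-th smallest of the first $m$, with $X_{0:m}=0$ and $X_{m+1:m}=\infty$. For $1\le j\le m$, put $A=X_{j-1:m-1}$ and $B=X_{j:m-1}$. Then $X_{j:m}$ is the point of $[A,B]$ nearest to $X_m$, that is,
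\begin{equation}\label{eq:clip}
X_{j:m}=A+\int_A^B\one\{X_m>t\}\,dt.
\end{equation}
The variable $X_m$ is independent of $(A,B)$, and its tail $e^{-\theta t}$ is $1/\theta$ times its density. Conditioning on $(A,B)$ gives
\begin{equation}\label{eq:key}
\begin{split}
\bE[X_{j:m}-X_{j-1:m-1}]&=\bE\int_A^B e^{-\theta t}\,dt\\
&=\frac{\bP(A<X_m<B)}{\theta}=\frac{1}{m\theta},
\end{split}
\end{equation}
since $X_m$ has rank $j$ with probability $1/m$, by symmetry.

With $\theta=\nu$, summing Eq.~\eqref{eq:key} over $(j,m)=(k,n)$, $(k-1,n-1),\dots,(1,n-k+1)$ shows that $\bE[R_{(k)}]$ is the first term of Eq.~\eqref{eq:mean}. Given the response times, $\mK$ is a fixed set of $k$ servers, so Eq.~\eqref{eq:key} with $\theta=\lambda$ and $(j,m)=(1,k)$ gives the second term.
\end{proof}

\subsection{Optimal Replication Scheme}\label{sec:opt}
It remains to decide when one more response is worth its delay.

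\begin{theorem}\label{thm:opt}
The number
\begin{equation}\label{eq:kappa}
\kappa=\frac{2\nu n}{\sqrt{(\lambda+\nu)^2+4\lambda\nu n}+\lambda+\nu}
\end{equation}
lies in $(0,n)$, and $k^*=\lceil\kappa\rceil=\min\{\lceil\kappa\rceil,n\}$ minimizes $\bE[\Delta(k)]$ over $k\in\mN$.
\end{theorem}

\begin{proof}
The quadratic $q(x)=x(x+1)\lambda-(n-x)\nu$ is strictly increasing for $x\ge0$, and $\kappa$ is its positive root. Since $q(n)>0$, we have $\kappa<n$. For $1\le k<n$, the difference
\begin{equation}\label{eq:diff}
\bE[\Delta(k+1)]-\bE[\Delta(k)]=\frac{1}{(n-k)\nu}-\frac{1}{k(k+1)\lambda}
\end{equation}
has the sign of $q(k)$, which is the sign of $k-\kappa$. It is thus negative exactly when $k<\lceil\kappa\rceil$, so $\lceil\kappa\rceil$ is a minimizer.
\end{proof}

\emph{Remark.} The difference vanishes only at $k=\kappa$. Hence the minimizer is unique unless $\kappa$ is an integer, in which case the minimizers are $\kappa$ and $\kappa+1$. The same signs give the two extreme regimes of \cite[Corollary 1]{li19}.

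\begin{corollary}\label{cor:aoi}
Let $n\ge2$. The choice $k=1$ minimizes the expected AoI exactly when $\lambda\ge\nu(n-1)/2$, and the choice $k=n$ does so exactly when $\lambda\le\nu/(n(n-1))$.
\end{corollary}

\begin{proof}
The two choices are optimal exactly when $q(1)\ge0$ and $q(n-1)\le0$, respectively.
\end{proof}

\subsection{Extensions}
Suppose that the user queries only $n'\le n$ servers, selected independently of the updates and response times. Given the selection, we have the model of Section~\ref{sec:model} with $n'$ servers. All our statements then hold with $n'$ in place of $n$, which covers the subset replication scheme of \cite{li19}.

\section{AoI-based Utility Maximization}\label{sec:utility}
We keep the model of Section~\ref{sec:model} and now let the user maximize the expected utility, where $U(x)=e^{-ax}$ for a constant $a>0$. The following statements are Theorems 3 and 4 and Corollary 2 of \cite{li19}. The Appendix proves them by the two steps of Section~\ref{sec:aoi}.

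\begin{theorem}\label{thm:util}
For every $k\in\mN$,
\begin{equation}\label{eq:util}
\bE[U(\Delta(k))]=\frac{k\lambda}{k\lambda+a}\prod_{m=n-k+1}^{n}\frac{m\nu}{m\nu+a}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:utilopt}
The number
\begin{equation}
\kappa_a=\frac{2\nu n}{\sqrt{(\lambda+\nu+a)^2+4\lambda\nu n}+\lambda+\nu+a}
\end{equation}
lies in $(0,n)$, and $k^*=\lceil\kappa_a\rceil=\min\{\lceil\kappa_a\rceil,n\}$ maximizes $\bE[U(\Delta(k))]$ over $k\in\mN$.
\end{theorem}

\begin{corollary}\label{cor:util}
Let $n\ge2$. The choice $k=1$ maximizes the expected utility exactly when $\lambda\ge(\nu(n-1)-a)/2$, and the choice $k=n$ does so exactly when $\lambda\le\nu/(n(n-1))-a/n$.
\end{corollary}

\section{Numerical Results}\label{sec:num}
The value $k^*$ in Theorem~\ref{thm:opt} is the least positive integer with $q(k^*)\ge0$, so it can be found without a square root. For $n=20$ and the three setups simulated in \cite{li19}, exact arithmetic gives the following values.
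\begin{center}
\begin{tabular}{ccccc}
\hline
$\lambda$ & $\nu$ & $k^*$ & $q(k^*-1)$ & $q(k^*)$\\
\hline
$1$ & $200$ & $19$ & $-58$ & $180$\\
$1$ & $5$ & $8$ & $-9$ & $12$\\
$100$ & $2$ & $1$ & $-40$ & $162$\\
\hline
\end{tabular}
\end{center}
For the first setup, the discussion of the simulations in \cite{li19} suggests waiting for all $20$ responses. This is nearly optimal: by Eq.~\eqref{eq:diff}, it exceeds the minimum expected AoI by $9/3800$.

\section{Conclusion}\label{sec:conclusion}
We reproved the formulas for the expected AoI, the expected exponential utility, and their optimal fixed numbers of responses, for identical independent servers with Poisson updates and exponential response times. The probabilistic work reduces to averaging the clipping identity \eqref{eq:clip} over one variable. The optimization reduces to the sign of one increasing quadratic.

\appendix

\subsection{Proof of Theorem~\ref{thm:util}}
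\begin{proof}
Use the notation of the proof of Theorem~\ref{thm:mean}. With the weight $ae^{-at}$, the clipping identity becomes
\[
e^{-aA}-e^{-aX_{j:m}}=\int_A^B ae^{-at}\,\one\{X_m>t\}\,dt.
\]
Condition on $(A,B)$ and again write the tail of $X_m$ as its density divided by $\theta$. This gives
\begin{align*}
\bE\big[e^{-aA}-e^{-aX_{j:m}}\big]
&=\frac{a}{\theta}\,\bE\big[e^{-aX_m}\one\{A<X_m<B\}\big]\\
&=\frac{a}{m\theta}\,\bE\big[e^{-aX_{j:m}}\big].
\end{align*}
The last step is symmetry: almost surely
\[
e^{-aX_{j:m}}=\sum_{i=1}^m e^{-aX_i}\one\{X_i\text{ has rank }j\},
\]
and the $m$ terms have equal means. Rearranging,
\begin{equation}\label{eq:keya}
\bE\big[e^{-aX_{j:m}}\big]=\frac{m\theta}{m\theta+a}\,\bE\big[e^{-aX_{j-1:m-1}}\big].
\end{equation}
Condition on the response times in Eq.~\eqref{eq:aoi} and apply Eq.~\eqref{eq:keya} with $\theta=\lambda$ and $(j,m)=(1,k)$. We obtain
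\[
\bE[U(\Delta(k))]=\frac{k\lambda}{k\lambda+a}\,\bE\big[e^{-aR_{(k)}}\big].
\]
Applying Eq.~\eqref{eq:keya} $k$ times with $\theta=\nu$, starting from $(j,m)=(k,n)$, turns the last expectation into the product in Eq.~\eqref{eq:util}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:utilopt}}
\begin{proof}
The quadratic $q_a(x)=q(x)+ax$ is strictly increasing for $x\ge0$, and $\kappa_a$ is its positive root. Since $q_a(n)>0$, we have $\kappa_a<n$. For $1\le k<n$, Eq.~\eqref{eq:util} gives
\[
\frac{\bE[U(\Delta(k+1))]}{\bE[U(\Delta(k))]}
=\frac{1+a/\big(k(k+1)\lambda+ak\big)}{1+a/\big((n-k)\nu\big)}.
\]
This ratio minus one has the sign of $-q_a(k)$, which is the sign of $\kappa_a-k$. The ratio thus exceeds one exactly when $k<\lceil\kappa_a\rceil$, so $\lceil\kappa_a\rceil$ is a maximizer.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:util}}
\begin{proof}
By the signs just found, $k=1$ is optimal exactly when $q_a(1)\ge0$, and $k=n$ is optimal exactly when $q_a(n-1)\le0$. These are the stated inequalities.
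\end{proof}

\end{document}
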